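# WHEN DATA CAN CERTIFY THAT DOMAIN CONTEXT IS NOT NEEDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small Bayes gap between shared and domain-aware prediction can guide a design decision only if data can show that it is small. We determine exactly how small a gap can be certified from i.i.d. samples, without distributional assumptions and against unrestricted domain-aware predictors. For finitely many labels and domains, the log-loss gap $I(Y;D\mid Z)$ is at most the log-loss of any classifier that counts as correct when it names *either the label or the domain*. The infimum of this loss is the exact limit of certification. Valid upper confidence bounds converge to it for every distribution. When the features have no atoms, no valid bound falls below it with probability exceeding its error level, at any sample size. We prove the corresponding theorem for predictors that adjust only class biases. That limit is governed by one spectral-radius constraint per label–domain matching, and checking these constraints is coNP-hard. We also obtain exact limits for classification error and bounded squared error. Finally, we give a federated certificate for the shared gap that is valid regardless of training quality. Its slack is controlled by the excess log-loss of one joint classifier and a sampling term.

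## 1 INTRODUCTION

Federated systems (McMahan et al., 2017) often combine data from several scanners, sites or visual styles, and their designers must decide whether predictions should depend on the domain. Anonymous (2026) casts this decision as certification. Given features $Z$, a label $Y$ and an observed context $D$, a *shared* predictor ignores $D$, a *prior-aware* predictor uses it only through class biases, and a *full domain-aware* predictor uses it freely. Under log-loss, the Bayes gap between the first and last families is $I(Y;D\mid Z)$. That work runs a stopping rule on controlled distributions. It leaves open how finite-dimensional heads could give calibrated certificates against unrestricted Bayes comparators on real data. We ask the general question: which upper bounds on these gaps can any procedure justify from data alone?

Each gap is a difference of two Bayes risks, and with continuous features no positive lower bound on a Bayes risk can be certified (Müller et al., 2025). Bounding the two risks separately therefore returns the entire loss of the simpler model. A better certificate must compare the risks without determining either one.

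One classifier does this optimally. Let a *gate* $g$ output a probability distribution on the disjoint union of the labels and the domains, and put

$$\Lambda_{\rm Sh}:=\inf_g\ \mathbb E\big[-\log\big(g_Y(Z)+g_D(Z)\big)\big].\tag{1}$$

A gate converts any domain-aware predictor into a shared one, at a cost of at most its own loss. Conversely, for atomless features, no finite sample can distinguish the true distribution from a mixture of distributions whose gaps are arbitrarily close to $\Lambda_{\rm Sh}$ or larger. Our contributions are:

1. For finite label and domain sets and atomless features, we prove that (1) is the exact limit of distribution-free certification of $I(Y;D\mid Z)$. The limit is exact for each distribution separately. We extend the result to bounded losses, with closed forms for classification error and squared error.
2. Under the same conditions, we determine the limit for the best prior-aware predictor. The main step is a spectral characterization of when every domain-aware rule can be converted into a bias-only rule at a prescribed cost.
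3. We give a federated certificate for the shared gap that needs one trained joint classifier and one round of held-out evaluation. Training quality affects only its tightness.

## 2 Related Work

**Domain-aware capacity and its removal.** Client-specific and domain-specific heads are common responses to heterogeneity (Collins et al., 2021; Zhong et al., 2023). We take the three-level hierarchy and the sequential one-sided rule from Anonymous (2026), whose certificates add a training-quality bound to a population gap. Multiple-source adaptation combines domain-specific predictors using domain densities or a domain classifier (Mansour et al., 2008; Cortes et al., 2021). Our gate adds label outputs to that combination, and we prove that the resulting certificate cannot be improved.

**Limits of distribution-free inference.** Some functionals admit only one-sided inference (Donoho, 1988). Continuous covariates obstruct conditional independence testing (Shah & Peters, 2020), inference on label probabilities (Barber, 2020), and lower bounds on the risk of interpolating classes (Müller et al., 2025). Zhang & Janson (2020) give a negative result for upper bounds on the importance of a continuous covariate. For finite feature alphabets, testing is possible at a cost that grows with the alphabet (Canonne et al., 2018; Seyfried et al., 2025). Our lower bound uses the randomization device of this literature, in a form close to Lemma 1 of Barber (2020). We identify the optimal randomization for each gap and match it with a certificate.

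**Information measures and variational bounds.** Standard variational upper bounds on mutual information assume a known conditional law (Poole et al., 2019). Li & El Gamal (2017) study $\max_W I(Y;D\mid W)$ and show that an optimal $W$ makes $Y$ and $D$ determine each other. Their result and the antiblocking duality of Csiszár et al. (1990) also yield the identity in our Proposition 3(b), which we do not claim as new. Section 4 uses the portfolio argument of Barron & Cover (1988), and Perron–Frobenius feasibility conditions are familiar from power control (Zander, 1992). Our results concern the statistical limit, its prior-aware counterpart, and the conversions that attain both.

## 3 Certification Framework

### 3.1 Problem Setting and Capacity Hierarchy

Let $(X,Y,D)\sim P$, where $Y$ and $D$ take values in disjoint finite sets of sizes $C,K\ge2$. Fix a representation $Z=f(X)\in\mathbb R^m$ with law $P_Z$. A *cell* is a pair $e=(y,d)$, and a *table* is a probability distribution on cells. Write $p_z$ for the table of $(Y,D)$ given $Z=z$. A *matching* is a set of cells with no repeated label and no repeated domain.

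For a bias matrix $b\in\mathbb R^{C\times K}$, put $B_{yd}=e^{b_{yd}}$. For $w$ in the simplex $\Delta^{C-1}$, define

$$\pi_{w,b}(y\mid d):=\frac{B_{yd}w_y}{\sum_{y'}B_{y'd}w_{y'}}.\tag{2}$$

This is $\mathrm{softmax}(s+b_{\cdot d})_y$ with shared score $s=\log w$. For a nonempty convex set $\mathcal B$ of bias matrices, the gap to full domain-aware prediction is

$$\Gamma_{\mathcal B}(P):=\inf_{b\in\mathcal B}\ \inf_{w(\cdot)}\ \mathbb E\big[-\log\pi_{w(Z),b}(Y\mid D)\big]-H(Y\mid Z,D).\tag{3}$$

All infima over functions range over measurable functions. Taking $\mathcal B=\{0\}$ gives $\Gamma_{\rm Sh}=I(Y;D\mid Z)$. Taking all matrices gives $\Gamma_{\rm PA}$, the gap of the best prior-aware predictor. It is at most the canonical residual $J_{\rm PA}$ of Anonymous (2026).

**Definition 1 (Distribution-free certificate).** Let $\delta\in(0,1)$. A level-$\delta$ certificate for a functional $\Gamma$ is a possibly randomized statistic $\widehat{\mathcal C}$ of $n$ i.i.d. copies of $(Z,Y,D)$ such that $P^n(\widehat{\mathcal C}<\Gamma(P))\le\delta$ for every $P$.

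The statistic may use its samples in any way, including to train models. Lower bounds for it therefore also apply to federated protocols run on those samples.

### 3.2 Population Certification Floors

#### 3.2.1 Shared-to-Domain Floor

**Definition 2 (Label-or-domain loss).** A gate is a map $g:\mathbb R^m\to\Delta^{C+K-1}$ with one coordinate per label and one per domain. Its loss is $L(g):=\mathbb E[-\log(g_Y(Z)+g_D(Z))]$, and $\Lambda_{\rm Sh}(P):=\inf_gL(g)$.

**Proposition 3 (Context removal).** *(a) For any gate $g$ and any domain-aware predictor $h(y\mid x,d)$ on the raw input, define the shared predictor*

$$h^g(y\mid x):=g_y(z)+\sum_d g_d(z)\,h(y\mid x,d),\qquad z=f(x).\tag{4}$$

*Then, for every $(x,y,d)$,*

$$-\log h^g(y\mid x)\le-\log h(y\mid x,d)-\log\big(g_y(z)+g_d(z)\big).\tag{5}$$

*(b) We have $\Lambda_{\rm Sh}=\mathbb E\,\psi(p_Z)$, where*

$$\psi(p):=\min_{g\in\Delta^{C+K-1}}\sum_{y,d}-p_{yd}\log(g_y+g_d)=\max_W I(Y;D\mid W).\tag{6}$$

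*The maximum is over finite random variables $W$ coupled with $(Y,D)\sim p$. It is attained with every conditional table supported on a matching.*

Because $h$ is arbitrary, a gate on frozen features also bounds the value of context for every representation that determines $Z$, including $X$ itself. Gates that use only label outputs, or only domain outputs, recover the elementary bounds $H(Y\mid Z)$ and $H(D\mid Z)$.

#### 3.2.2 Prior-Aware-to-Domain Floor

Mixtures of prior-aware predictors need not be prior-aware, so (4) does not extend directly. We instead describe all possible conversions.

**Definition 4 (Admissible matrices).** A matrix $c\in[0,\infty)^{C\times K}$ is $b$-admissible if, for every conditional distribution $h(y\mid d)$, some $w\in\Delta^{C-1}$ satisfies

$$\pi_{w,b}(y\mid d)\ge c_{yd}\,h(y\mid d)\quad\text{for all }y,d.\tag{7}$$

The floor for $\mathcal B$ is

$$\Lambda_{\mathcal B}(P):=\inf_{b\in\mathcal B}\ \inf_{c(\cdot)}\ \mathbb E[-\log c_{YD}(Z)],\tag{8}$$

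where $c(z)$ must be $b$-admissible for every $z$. We write $\Lambda_{\rm PA}$ when $\mathcal B$ contains all matrices.

For a matching $M$, define a $K\times K$ matrix $A_M$ whose columns at unmatched domains are zero and whose other entries are

$$A_M(d',d):=c_{yd}\,B_{yd'}/B_{yd}\qquad\text{for }(y,d)\in M.\tag{9}$$

**Theorem 5 (Spectral characterization).** *For $c\ge0$, the following are equivalent.*

*(i) The matrix $c$ is $b$-admissible.*

*(ii) For every matching $M$, some $w\in\Delta^{C-1}$ has $\pi_{w,b}(y\mid d)\ge c_{yd}$ for all $(y,d)\in M$.*

*(iii) The spectral radius satisfies $\rho(A_M)\le1$ for every matching $M$.*

*For $b=0$, these hold if and only if some $g\in\Delta^{C+K-1}$ has $c_{yd}\le g_y+g_d$ for all $y,d$. Hence $\Lambda_{\{0\}}=\Lambda_{\rm Sh}$.*

Condition (ii) replaces infinitely many domain-aware rules by at most $(C+1)^K$ matchings. For positive vectors $w$ and $v$, two explicit admissible families are

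$$c_{yd}=\frac{B_{yd}w_y}{\sum_{y'}B_{y'd}w_{y'}},\qquad c_{yd}=\frac{B_{yd}v_d}{\sum_{d'}B_{yd'}v_{d'}}.\tag{10}$$

The first satisfies (ii), and the second satisfies (iii) because $v^\top A_M\le v^\top$. Thus the log-loss of any domain classifier with label-specific biases is an upper bound on $\Lambda_{\rm PA}$. When both alphabets grow, no efficient test recognizes all admissible matrices unless P = NP.

**Proposition 6 (Hardness of the prior-aware constraints).** *Given rational matrices $B>0$ and $c\ge0$, deciding whether $c$ is admissible is coNP-hard.*

### 3.3 Optimal One-Sided Certificates

**Theorem 7 (Exact limit of certification).** *Fix finite label and domain sets, a nonempty convex set $\mathcal B$, and $\delta\in(0,1)$.*

*(a) Conversion. Let $c(z)$ be $b$-admissible for every $z$, and let $h$ be any domain-aware predictor on the raw input. There is a measurable $w(x)$ such that, for all $(x,y,d)$,*

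$$-\log\pi_{w(x),b}(y\mid d)\le-\log h(y\mid x,d)-\log c_{yd}(f(x)).\tag{11}$$

*In particular, $\Gamma_{\mathcal B}(P)\le\Lambda_{\mathcal B}(P)$ for every $P$.*

*(b) Attainability. There are level-$\delta$ certificates $\widehat{\mathcal C}_n$ for $\Gamma_{\mathcal B}$ such that $\widehat{\mathcal C}_n\to\Lambda_{\mathcal B}(P)$ almost surely, for every $P$.*

*(c) Optimality. If $P_Z$ has no atoms, then for every $n$ and every level-$\delta$ certificate for $\Gamma_{\mathcal B}$,*

$$P^n\big(\widehat{\mathcal C}<\Lambda_{\mathcal B}(P)\big)\le\delta.\tag{12}$$

*This holds even if the certificate is required to be valid only for distributions with feature marginal $P_Z$.*

For atomless features, therefore, no distribution-free argument for discarding context is stronger than the pointwise conversion (11).

**Corollary 8 (Optimal sequential rule).** *Run the certificates of Theorem 7(b), each at level $\delta/2$, first for the shared family and then for the prior-aware family. Stop at the first one that is at most $\varepsilon$, and otherwise abstain. The probability of stopping at a family whose gap exceeds $\varepsilon$ is at most $\delta$. Almost surely for all large $n$, the rule stops at the shared family if $\Lambda_{\rm Sh}<\varepsilon$, and at the prior-aware family if $\Lambda_{\rm PA}<\varepsilon<\Lambda_{\rm Sh}$.*

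*Conversely, let $A\in\{\mathrm{Sh},\mathrm{PA}\}$, and suppose a rule falsely declares $\Gamma_A\le\varepsilon$ with probability at most $\delta$ under every distribution. If $P_Z$ has no atoms and $\Lambda_A(P)>\varepsilon$, it makes that declaration under $P$ with probability at most $\delta$.*

The next result allows atoms and gives the procedure a smoothness assumption.

**Proposition 9 (Persistence under smoothness).** *Fix $r>0$. Suppose $\widehat{\mathcal C}$ is valid at level $\delta$ for $I(Y;D\mid Z)$ on all distributions whose table map $z\mapsto p_z$ is $(\sqrt2/r)$-Lipschitz in Euclidean norms. For any $P$, let $\chi:=\Pr(\|Z-Z'\|<r)$ for independent $Z,Z'\sim P_Z$. Then, for all integers $N\ge1$ and all $\tau>0$,*

$$P^n\big(\widehat{\mathcal C}<\Lambda_{\rm Sh}-\tau\big)\le\delta+\frac{n^2}{2N}+\frac{N^2\chi}{2}+e^{-2N\tau^2/\log^2C}.\tag{13}$$

For fixed $\tau$, a suitable $N$ makes the last three terms vanish as $n^4\chi\to0$. The smoothness assumption then does not lower the floor.

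Other quantities in the framework of Anonymous (2026) admit only trivial bounds. The following is an application of the known resampling argument (Barber, 2020; Müller et al., 2025).

**Proposition 10 (Quantities with trivial floors).** *Suppose $P_Z$ has no atoms. Each of the following holds with probability at least $1-\delta$.*

*(a) For a fixed predictor $\widehat h$ with log-loss risk $R_{\log}(\widehat h)$, a level-$\delta$ certificate for $R_{\log}(\widehat h)-H(Y\mid Z,D)$ is at least $R_{\log}(\widehat h)$.*

*(b) A level-$\delta$ certificate for $G_{\rm cond}=I(Z;D\mid Y)$ is at least $H(D\mid Y)$.*

*(c) A distribution-free level-$\delta$ lower confidence bound for $\Gamma_{\mathcal B}$ is at most zero.*

By (a), a certificate for a fitted model against the Bayes comparator cannot improve on that model's total loss. By (c), context can never be certified as necessary, so the rule must be one-sided.

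### 3.4 Other Losses

Represent a bounded loss with randomized decisions by a nonempty compact convex set $\mathcal S\subset\mathbb R^C$ of loss vectors. Let $\Gamma_{\mathcal S}$ be the shared Bayes risk minus the domain-aware Bayes risk. Let $T_{\mathcal S}$ consist of the real matrices $t$ with the following property: for all $\ell^1,\dots,\ell^K\in\mathcal S$, some $\ell\in\mathcal S$ has $\ell_y\le\ell^d_y+t_{yd}$ for all $y,d$.

**Theorem 11 (Floors for bounded losses).** *Parts (b) and (c) of Theorem 7 hold for each of the following gaps and floors.*

*(a) The gap $\Gamma_{\mathcal S}$ has floor $\mathbb E\inf_{t\in T_{\mathcal S}}\langle p_Z,t\rangle$.*

*(b) For classification error, this floor is*

$$1-\mathbb E\max\Big\{\max_yP(y\mid Z),\ \max_dP(d\mid Z)\Big\}.\tag{14}$$

*(c) For a real outcome $Y\in[0,1]$, finite $D$ and squared error, the gap $\mathbb E\,\mathrm{Var}(\mathbb E[Y\mid Z,D]\mid Z)$ has floor*

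$$\inf_{d_0(\cdot),J(\cdot)}\mathbb E\Big[\mathbf 1\{D=d_0(Z)\}\min_{a\in J(Z)}(Y-a)^2+\mathbf 1\{D\ne d_0(Z)\}\max_{a\in J(Z)}(Y-a)^2\Big],\tag{15}$$

*where $d_0(z)$ is a domain and $J(z)\subset[0,1]$ is a nonempty closed interval.*

## 4 Federated Certification

The loss $L(g)$ is not convex in the logits of a softmax gate, but it need not be optimized directly. It suffices to train an ordinary classifier for the pair $(Y,D)$.

**Setting and construction.** Let any protocol return a joint classifier $z\mapsto\widehat p_z$ with positive entries, such as an affine softmax head with $CK$ outputs. Its excess log-loss is $\eta:=\mathbb E\,\mathrm{KL}(p_Z\|\widehat p_Z)$. Client $u$ holds $n_u$ independent evaluation samples from its distribution $P_u$, independent across clients and of training. Put $n=\sum_un_u\ge2$ and $P=\sum_u(n_u/n)P_u$.

At each evaluation point, the client solves a concave program in $C+K$ variables, taking the minimum-norm solution:

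$$\widehat g(z)\in\arg\max_{g\in\Delta^{C+K-1}}\sum_{y,d}\widehat p_z(y,d)\log(g_y+g_d).\tag{16}$$

Let $\widetilde g$ mix $\widehat g$, with weight $1-1/n$, and the uniform distribution on labels. Each client sends the sum of its label-or-domain losses under $\widetilde g$. From their overall mean $\widehat L$, the server reports

$$\widehat{\mathcal C}:=\Big(\sqrt{\widehat L}+\sqrt{2\kappa}\Big)^2,\qquad\kappa:=\frac{\log(nC)\log(1/\delta)}{n}.\tag{17}$$

**Theorem 12 (Validity and slack).** *Condition on the training outcome. With probability at least $1-\delta$, we have $I(Y;D\mid Z)\le L(\widetilde g)\le\widehat{\mathcal C}$. Also, with probability at least $1-\delta$,*

$$\sqrt{\widehat{\mathcal C}}\le\sqrt{\Lambda_{\rm Sh}+\eta+2/n}+3\sqrt\kappa.\tag{18}$$

The server does not need to know $\eta$. Misspecification, client drift and partial participation in training can loosen the certificate but cannot invalidate it. If $\Lambda_{\rm Sh}+\eta\le\varepsilon/2$, then $\widetilde O(\log(1/\delta)/\varepsilon)$ evaluation samples certify tolerance $\varepsilon$. This count does not depend on the feature dimension or on the numbers of domains and clients.

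## 5 Theory-Guided Examples

We examine analytically when the floor is small. Call two cells *crossed* if they differ in both label and domain. Let $f_e$ be the density of $P(Z\in\cdot,\,(Y,D)=e)$ with respect to a common measure.

**Proposition 13 (Only crossed confusions matter).** *With $(e,e')$ ranging over ordered crossed pairs,*

$$(\log4)\max_{e,e'}\int\min(f_e,f_{e'})\le\Lambda_{\rm Sh}\le\sum_{e,e'}\int\sqrt{f_ef_{e'}}.\tag{19}$$

**Gaussian prototypes.** Let $Z\mid(y,d)\sim N(a_y+v_d,\sigma^2I)$ with fixed positive cell probabilities. Suppose the label prototypes and domain prototypes lie in orthogonal subspaces, with minimum separations $\Delta_Y,\Delta_D>0$. As $\sigma\to0$, both sides of (19) give

$$8\sigma^2\log\Lambda_{\rm Sh}\to-(\Delta_Y^2+\Delta_D^2).$$

The corresponding limits for $H(Y\mid Z)$ and $H(D\mid Z)$ are $-\Delta_Y^2$ and $-\Delta_D^2$. On the exponential scale, the floor is therefore the product of the two elementary bounds. The upper control $I(Y;D)+G_{\rm cond}$ of Anonymous (2026) tends to $H(D)$ in this example.

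**Neither variable is predictable.** Let $C=K$, and let $(Y,D)$ be independent of $Z$ and uniform on the cells where exactly one of $y=y_0$ and $d=d_0$ holds. The gate with mass $1/2$ on each of $y_0$ and $d_0$ has loss $\log2$. Both elementary bounds equal $\log2+\frac12\log(C-1)$ at every $z$.

**Pure prior shift.** Let $Y$ and $D$ be uniform bits, jointly independent of $Z$, that disagree with probability $\theta$. Taking $W=\mathbf 1\{Y=D\}$ in (6) gives $\Lambda_{\rm Sh}=\log2$. The first family in (10) gives $\Lambda_{\rm PA}\le H(Y\mid D)$, which vanishes with $\theta$. The second stage of Corollary 8 can thus succeed when the first cannot.

## 6 Conclusion

For finite labels and domains and atomless features, we determined the smallest gap to unrestricted domain-aware prediction that data can certify for the shared and prior-aware families. In both cases the optimal certificate is a pointwise conversion of the richer predictor. The conversion (4) removes the need to observe the domain, but it may still evaluate every domain head, so it does not reduce parameter count. We have not measured the floors on real benchmarks. Efficient approximation of the prior-aware floor with many labels and domains remains open.

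## AI USE STATEMENT

This manuscript and its proofs were produced by a language model.

## REPRODUCIBILITY STATEMENT

All results are mathematical and are proved in the appendices. No experiments were run.

## A Conversions and Admissibility

### A.1 Proof of Proposition 3(a)

Summing (4) over $y$ gives one. Since $h\le1$, for each $d$ we have $h^g(y\mid x)\ge g_y+g_dh(y\mid x,d)\ge(g_y+g_d)h(y\mid x,d)$. ∎

### A.2 Proof of Theorem 5

For $w\in\Delta^{C-1}$, write $x=B^\top w$. All entries of $x$ are positive.

**(i) ⇒ (ii).** Apply (7) to a conditional distribution with $h(y\mid d)=1$ on $M$.

**(ii) ⇒ (iii).** The inequality in (ii) reads $c_{yd}x_d/B_{yd}\le w_y$ on $M$. Labels in $M$ are distinct, so

$$(A_Mx)_{d'}=\sum_{(y,d)\in M}B_{yd'}\frac{c_{yd}x_d}{B_{yd}}\le\sum_yB_{yd'}w_y=x_{d'}.$$

A nonnegative matrix with $A_Mx\le x$ for a positive $x$ has spectral radius at most one.

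**(iii) ⇒ (i).** Fix $h$ and define the continuous map

$$F(w)_y:=\max_d\ c_{yd}\,h(y\mid d)\,x_d/B_{yd}.$$

Condition (7) is $F(w)\le w$. If $F$ vanishes somewhere, we are done. Otherwise, Brouwer's theorem applied to $F/\|F\|_1$ gives $w\in\Delta^{C-1}$ and $\lambda>0$ with $F(w)=\lambda w$. We show that $\lambda\le1$.

Let $\sigma(y)$ attain the maximum defining $F(w)_y$. Independently for each domain $d$, select each label $y\in\sigma^{-1}(d)$ with probability $h(y\mid d)$, as mutually exclusive outcomes, and select no label with the remaining probability. The sets $\sigma^{-1}(d)$ are disjoint, so the selected cells form a random matching $M$. The columns of $A_M$ are independent. Moreover,

$$\big((\mathbb EA_M)x\big)_{d'}=\sum_d\sum_{y\in\sigma^{-1}(d)}B_{yd'}\frac{c_{yd}h(y\mid d)x_d}{B_{yd}}=\sum_yB_{yd'}F(w)_y=\lambda x_{d'}.$$

The determinant is multilinear in the columns, so independence gives

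$$0=\det(\lambda I-\mathbb EA_M)=\mathbb E\det(\lambda I-A_M).$$

By (iii), each characteristic polynomial on the right is monic and has no real root above one. If $\lambda>1$, every one of these determinants is positive, a contradiction.

**The case $b=0$.** All rows of $A_M$ are equal, so $\rho(A_M)=\sum_{e\in M}c_e$. Egerváry's theorem (Schrijver, 2003, Chapter 17) states that the maximum weight of a bipartite matching equals the minimum of $\sum_yg_y+\sum_dg_d$ over $g\ge0$ with $g_y+g_d\ge c_{yd}$. Thus (iii) holds exactly when such a $g$ has total at most one, and its total can then be increased to one. ∎

### A.3 Proof of Proposition 6

Given $S\in\{\pm1\}^{k\times k}$ and an integer $1\le\theta\le k^2$, it is NP-hard to decide whether $\max_{\sigma,\tau\in\{\pm1\}^k}\sigma^\top S\tau\ge\theta$ (Roth & Viswanathan, 2008).

For $i,j\le k$, introduce labels $y_{i,\pm},y'_j$ and domains $d_i,d'_{j,\pm}$. Set $c=a$ on the cells $(y_{i,\pm},d_i)$ and $(y'_j,d'_{j,\pm})$, and $c=0$ elsewhere, with $a>0$ chosen below. For signs $s,s'$, set $B=1+ss'S_{ij}/2$ at $(y_{i,s},d'_{j,s'})$. Set $B=1$ elsewhere.

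The spectral radius is monotone on nonnegative matrices, so only maximal matchings in the support of $c$ matter. These are indexed by $(\sigma,\tau)$. Deleting the unmatched domains, whose columns are zero, leaves the $2k\times2k$ matrix $a(\mathbf 1\mathbf 1^\top+E)$. Here $E$ has entries $\sigma_i\tau_jS_{ij}/2$ in one off-diagonal block and is zero elsewhere. Since $E^2=0$, the matrix determinant lemma gives

$$\det(\lambda I-E-\mathbf 1\mathbf 1^\top)=\lambda^{2k-2}\big(\lambda^2-2k\lambda-\sigma^\top S\tau/2\big).$$

Hence $\rho(A_M)=a\big(k+\sqrt{k^2+\sigma^\top S\tau/2}\big)$. Choose a rational $1/a$ strictly between $k+\sqrt{k^2+(\theta-1)/2}$ and $k+\sqrt{k^2+\theta/2}$. This interval has length at least $1/(5k)$, so $O(\log k)$ bits suffice. By Theorem 5, $c$ is admissible exactly when the maximum is below $\theta$. ∎

## B The Exact Limit

### B.1 Hidden Refinements

**Lemma 14 (Hidden refinement).** *Let $(\varphi_b)$ be nonnegative functions on tables. Suppose $\Gamma(Q)\ge\inf_b\mathbb E_Q\varphi_b(q_Z)$ for every distribution $Q$ whose conditional table $q_z$ takes finitely many values. Let $P_Z$ be atomless and $\gamma\ge0$. Suppose that for every finite-valued $V=V(Z)$, with probabilities $\alpha_v>0$ and conditional tables $p_v$, there are finite mixtures $p_v=\sum_j\omega_{vj}p_{vj}$ satisfying*

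$$\inf_b\sum_{v,j}\alpha_v\omega_{vj}\varphi_b(p_{vj})\ge\gamma.\tag{20}$$

*If $\widehat{\mathcal C}$ is valid at level $\delta$ for $\Gamma$ on all distributions with marginal $P_Z$, then $P^n(\widehat{\mathcal C}<\gamma)\le\delta$.*

*Proof.* Fix $\xi\in(0,1)$. Partition the set of tables into finitely many Borel pieces of $\ell_1$-diameter at most $\xi$. Let $V(z)$ index the piece containing $p_z$, ignoring pieces of probability zero. Let $\widetilde P$ have marginal $P_Z$ and conditional table $p_{V(z)}$. Then $\mathrm{TV}(P^n,\widetilde P^n)\le n\xi/2$.

Since $P_Z$ is atomless, each set $\{V=v\}$ splits into $N$ Borel parts of equal mass. Independently give each part a type $j$ with probability $\omega_{vj}$. Let $Q$ be the random distribution with marginal $P_Z$ whose table on such a part is $p_{vj}$.

Average $Q^n$ over the types. Given features lying in distinct parts, the $n$ cells are independent with laws $p_{V(Z_i)}$, exactly as under $\widetilde P^n$. Two features share a part with probability at most $1/N$. Hence $\mathrm{TV}(\mathbb EQ^n,\widetilde P^n)\le n^2/(2N)$.

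As $N\to\infty$, with probability tending to one, the fraction of type-$j$ parts in $\{V=v\}$ is at least $(1-\xi)\omega_{vj}$ for all $v,j$. On this event, nonnegativity of $\varphi_b$ and (20) give $\Gamma(Q)\ge(1-\xi)\gamma$. Validity under each such $Q$ yields

$$P^n\big(\widehat{\mathcal C}<(1-\xi)\gamma\big)\le\delta+\frac{n\xi}2+\frac{n^2}{2N}+o_N(1).$$

Let $N\to\infty$ and then $\xi\downarrow0$. ∎

The lemma also covers i.i.d. samples that carry client indices. A randomized statistic can generate each index from its conditional law given $(Z,Y,D)$ under $P$.

### B.2 Proof of Theorem 7(c)

Put $\ell_{yd}(s,b):=-\log\mathrm{softmax}(s+b_{\cdot d})_y$, which is jointly convex in $(s,b)$. For a nonnegative matrix $u$ and a table $p$, define

$$R_b(u):=\inf_{s\in\mathbb R^C}\langle u,\ell(s,b)\rangle,\qquad\varphi_b(p):=R_b(p)-H_p(Y\mid D)\ge0.$$

Boundary points $w$ of the simplex are limits of interior points, so they do not lower this infimum. Therefore $\Gamma_{\mathcal B}(Q)\ge\inf_{b\in\mathcal B}\mathbb E_Q\varphi_b(q_Z)$.

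Fix a finite-valued $V(Z)$. Consider the convex program

$$\inf_{b\in\mathcal B,\ (t^v),\ (s_{vM})}\ \sum_v\alpha_v\langle p_v,t^v\rangle\quad\text{subject to}\quad\ell_e(s_{vM},b)\le t^v_e,\tag{21}$$

with one constraint for each $v$, each matching $M$ and each $e\in M$. By Theorem 5, every feasible point gives $b$-admissible matrices $c(z)=\exp(-t^{V(z)})$, where the exponential is entrywise. Their expected loss under $P$ is the objective. So the value of (21) is at least $\Lambda_{\mathcal B}(P)$.

The value is finite, and the program is strictly feasible for large $t$. Hence there are multipliers $u_{vM}\ge0$, each supported on $M$, for which the value equals the infimum of the Lagrangian (Rockafellar, 1970, Theorem 28.2):

$$\sum_v\Big\langle\alpha_vp_v-\sum_Mu_{vM},\,t^v\Big\rangle+\sum_{v,M}\langle u_{vM},\ell(s_{vM},b)\rangle.$$

Finiteness of the infimum over $t$ forces $\sum_Mu_{vM}=\alpha_vp_v$. It follows that

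$$\inf_{b\in\mathcal B}\sum_{v,M}R_b(u_{vM})\ge\Lambda_{\mathcal B}(P).\tag{22}$$

For nonzero multipliers, set $\omega_{vM}=\|u_{vM}\|_1/\alpha_v$ and $p_{vM}=u_{vM}/\|u_{vM}\|_1$. On a matching, $D$ determines $Y$, so $\varphi_b(p_{vM})=R_b(p_{vM})$. Since $R_b$ is positively homogeneous, (22) is (20) with $\gamma=\Lambda_{\mathcal B}(P)$. Lemma 14 completes the proof. ∎

### B.3 Proof of Theorem 7(a) and (b)

For given $c$ and $h$, the vectors $w$ satisfying (7) form a nonempty polytope. Its minimum-norm point is a Borel function of $(c,h)$, and this choice gives (11). Taking $h=P(y\mid z,d)$ makes $w$ a function of $z$ and proves $\Gamma_{\mathcal B}\le\Lambda_{\mathcal B}$.

**Lemma 15 (Attainability).** *Let $T_1,T_2,\dots$ be nonempty sets of bounded measurable functions of $(y,d)$, each separable in the supremum norm. Put*

$$\Lambda(P):=\inf_k\ \mathbb E\inf_{t\in T_k}\mathbb E[t(Y,D)\mid Z].$$

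*If $0\le\Gamma\le\Lambda$ on all distributions, there are level-$\delta$ certificates for $\Gamma$ converging almost surely to $\Lambda(P)$ for every $P$.*

*Proof.* Fix a countable dense subset of each $T_k$ and a countable algebra generating the Borel sets of $\mathbb R^m$. Consider the maps from $\mathbb R^m$ that take finitely many values in one of these dense subsets and have level sets in the algebra. Enumerate them as functions $t_j(z,y,d)$.

We have $\inf_j\mathbb Et_j=\Lambda(P)$. Indeed, by monotone convergence, the inner infimum may be restricted to finitely many elements at arbitrarily small cost. The Borel partition selecting the best element can then be approximated in $P_Z$-measure by a partition from the algebra.

Let $m_j=\sup t_j-\inf t_j$, and define

$$\widehat{\mathcal C}_n:=\min_{j\le n}\Bigg\{\frac1n\sum_{i=1}^nt_j(Z_i,Y_i,D_i)+m_j\sqrt{\frac{\log(2^jn^2/\delta)}{2n}}\Bigg\}.$$

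Hoeffding's inequality and a union bound give $P^n(\widehat{\mathcal C}_n<\Lambda)\le\delta/n^2$. This proves validity and, by Borel–Cantelli, $\liminf\widehat{\mathcal C}_n\ge\Lambda$. The strong law for each fixed $j$ gives $\limsup\widehat{\mathcal C}_n\le\Lambda$. ∎

Apply the lemma to the sets $T_b:=\{t\in\mathbb R^{C\times K}:\exp(-t)\text{ is }b\text{-admissible}\}$, with $b$ in a countable dense subset of $\mathcal B$. The maps $t_j$ are feasible in (8), so $\Lambda\ge\Lambda_{\mathcal B}$. Two observations give the reverse inequality.

First, if $c$ is $b$-admissible, then $e^{-2\|b-b'\|_\infty}c$ is $b'$-admissible. So a dense set of biases suffices.

Second, let $\beta=\max B/\min B$. Replacing $w$ by $(1-\xi)w+\xi\mathbf 1/C$ in (7) shows that the matrix with entries

$$\frac{1-\xi}{1+\xi\beta}\,c_{yd}+\frac{\xi}{\beta C}$$

is admissible whenever $c$ is. Letting $\xi\downarrow0$ shows that strictly positive matrices suffice. ∎

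### B.4 Proofs of the Remaining Log-Loss Statements in Section 3

**Proposition 3(b).** Pointwise optimization over a countable dense set of gate vectors gives $\Lambda_{\rm Sh}=\mathbb E\psi(p_Z)$. For any $W$, apply (5) with input $W$, a constant gate and $h=P(y\mid W,d)$. This gives $I(Y;D\mid W)\le\psi(p)$. Conversely, apply (22) with a constant feature and $\mathcal B=\{0\}$. It gives a mixture $p=\sum_M\omega_Mp_M$ of tables supported on matchings with $\sum_M\omega_MR_0(p_M)\ge\psi(p)$. On a matching, $R_0(p_M)=H(p_M)=I_{p_M}(Y;D)$. Take $W=M$. ∎

**Corollary 8.** The first part follows from Theorem 7(b) and a union bound. For the converse, let $\widehat{\mathcal C}=\varepsilon$ when the rule declares $\Gamma_A\le\varepsilon$, and $\widehat{\mathcal C}=\infty$ otherwise. This is a level-$\delta$ certificate, so Theorem 7(c) applies. ∎

**Proposition 9.** Take $V$ and $\widetilde P$ from the proof of Lemma 14, and the mixtures from Appendix B.2 with $\mathcal B=\{0\}$. Draw $N$ independent pairs $(Z_i,M_i)$, where $Z_i\sim P_Z$ and $M_i$ has conditional law $\omega_{V(Z_i),\cdot}$. Let $Q$ choose an index $i$ uniformly and return $Z_i$ with a cell drawn from $p_{V(Z_i),M_i}$.

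Given that $n$ chosen indices are distinct, the averaged sample law is $\widetilde P^n$. So $\mathrm{TV}(\mathbb EQ^n,P^n)\le n^2/(2N)+n\xi/2$.

Except with probability $N^2\chi/2$, the points $Z_i$ are pairwise at distance at least $r$. The set of tables has Euclidean diameter $\sqrt2$, so the table map of $Q$ is then $(\sqrt2/r)$-Lipschitz on its support. It extends to $\mathbb R^m$ by Kirszbraun's theorem followed by projection onto the simplex.

On this event, $I_Q(Y;D\mid Z)$ is the average of the mutual informations of the $N$ chosen tables. Unconditionally, those are i.i.d. variables in $[0,\log C]$ with mean at least $\Lambda_{\rm Sh}$. Hoeffding's inequality and validity under $Q$ give (13) with an extra term $n\xi/2$. Let $\xi\downarrow0$. ∎

**Proposition 10.** Let $Q$ be the empirical distribution of $N$ draws from $P$, so that $\mathrm{TV}(\mathbb EQ^n,P^n)\le n^2/(2N)$. Almost surely the features are distinct, and then $Z$ determines $(Y,D)$ under $Q$. Hence $H_Q(Y\mid Z,D)=0$, $G_{\rm cond}(Q)=H_Q(D\mid Y)$ and $\Gamma_{\mathcal B}(Q)=0$. As $N\to\infty$, the risk of $\widehat h$ under $Q$ and the entropy $H_Q(D\mid Y)$ converge almost surely to their values under $P$. Apply validity under $Q$ and let $N\to\infty$. ∎

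## C Proof of Theorem 11

**(a)** We have $\Gamma_{\mathcal S}=\mathbb E\varphi(p_Z)$ for the continuous nonnegative function

$$\varphi(p):=\max_{\ell^1,\dots,\ell^K\in\mathcal S}\ \min_{\ell\in\mathcal S}\ \sum_{y,d}p_{yd}(\ell_y-\ell_y^d).$$

For fixed $\ell^1,\dots,\ell^K$, the condition defining $T_{\mathcal S}$ is

$$\min_{\ell\in\mathcal S}\max_p\sum_{y,d}p_{yd}(\ell_y-\ell^d_y-t_{yd})\le0.$$

The minimax theorem exchanges the minimum and the maximum. So $t\in T_{\mathcal S}$ if and only if $\varphi(p)\le\langle p,t\rangle$ for every table $p$.

Every affine function on the simplex is linear there. Thus $\bar\varphi(p):=\inf_{t\in T_{\mathcal S}}\langle p,t\rangle$ is the upper concave envelope of $\varphi$. By continuity and Carathéodory's theorem, $\bar\varphi(p)=\sum_j\omega_j\varphi(p_j)$ for some finite mixture $p=\sum_j\omega_jp_j$. For any finite-valued $V(Z)$, Jensen's inequality gives $\sum_v\alpha_v\bar\varphi(p_v)\ge\mathbb E\bar\varphi(p_Z)$. Lemma 14 gives optimality, and Lemma 15 gives attainability.

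**(b)** Let $\theta$ be the largest row or column sum of $p$. Always predicting $y_0$ shows that $\mathbf 1\{y\ne y_0\}\in T_{\mathcal S}$. Copying the decision for domain $d_0$ shows that $\mathbf 1\{d\ne d_0\}\in T_{\mathcal S}$. Hence $\bar\varphi(p)\le1-\theta$.

The matrix $p/\theta$ has row and column sums at most one. It is therefore a convex combination $\sum_M\omega_M\mathbf 1_M$ of indicators of matchings (Schrijver, 2003, Chapter 18). The uniform table on a nonempty matching has $\varphi=1-1/|M|$. So every $t\in T_{\mathcal S}$ satisfies $\langle\mathbf 1_M,t\rangle\ge|M|-1$, which also holds for the empty matching. Consequently $\langle p,t\rangle\ge\theta\sum_M\omega_M(|M|-1)=1-\theta$.

**(c)** For fixed $d_0$ and $J$, let $t^{d_0,J}(y,d)$ be the integrand of (15). Given predictions $a_d\in[0,1]$, let $a$ be the projection of $a_{d_0}$ onto $J$. We claim that

$$(a-y)^2\le(a_d-y)^2+t^{d_0,J}(y,d).\tag{23}$$

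For $d\ne d_0$, this holds because $a\in J$. For $d=d_0$, it is immediate if $a=a_{d_0}$. If $a<a_{d_0}$, then $a$ is the right endpoint of $J$. In that case $|a-y|\le|a_{d_0}-y|$ for $y\le a$, and $|a-y|=\mathrm{dist}(y,J)$ for $y>a$. The case $a>a_{d_0}$ is symmetric. So the gap is at most (15), and Lemma 15 gives attainability.

For optimality, first let $Y$ take finitely many values. Let $\mathcal S$ be the convex hull of the squared-error vectors of predictions in $[0,1]$, and fix $t\in T_{\mathcal S}$. Define the intervals $I_{yd}:=\{a\in[0,1]:(a-y)^2\le t_{yd}\}$. For $d\ne d'$, apply the definition of $T_{\mathcal S}$ to the predictions $a_d=y$ and $a_{d'}=y'$. By Jensen's inequality, the mean of the resulting randomized prediction lies in $I_{yd}\cap I_{y'd'}$.

Let $l_d$ be the largest left endpoint and $r_d$ the smallest right endpoint among the intervals of domain $d$. We have shown that $l_d\le r_{d'}$ for $d\ne d'$. Choose $d_0$ maximizing $l_d$, and put $J=[\min(l_{d_0},r_{d_0}),\,l_{d_0}]$. Then $J$ meets every interval of domain $d_0$ and is contained in every interval of the other domains. Hence $t\ge t^{d_0,J}$, and the floor in (a) is at least (15).

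For general $Y\in[0,1]$, round $Y$ to a finite-valued $\widetilde Y$ with $|Y-\widetilde Y|\le\xi$. Fix a version of the conditional law of $Y$ given $(Z,\widetilde Y,D)$ under $P$ that always respects this inequality. Using it to generate $Y$ turns any distribution of $(Z,\widetilde Y,D)$ into one of $(Z,Y,D)$ with the same feature marginal. Squared errors change by at most $2\xi$. So the gap changes by at most $4\xi$, and (15) by at most $2\xi$.

A certificate $\widehat{\mathcal C}$ for $Y$ therefore gives the randomized certificate $\widehat{\mathcal C}+4\xi$ for $\widetilde Y$. By the finite case, $\widehat{\mathcal C}$ falls more than $6\xi$ below (15) with probability at most $\delta$. Let $\xi\downarrow0$. ∎

## D Federated Certification and Examples

### D.1 Proof of Theorem 12

Fix $z$, and write $\widehat c_{yd}=\widehat g_y+\widehat g_d$. These numbers are positive because $\widehat p$ is positive. For any other gate vector $g$, put $c_{yd}=g_y+g_d$. First-order optimality in (16) gives $\sum_e\widehat p_ec_e/\widehat c_e\le1$. By Jensen's inequality,

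$$\sum_ep_e\log\frac{c_e}{\widehat c_e}=\mathrm{KL}(p\|\widehat p)+\sum_{e:p_e>0}p_e\log\frac{\widehat p_ec_e}{p_e\widehat c_e}\le\mathrm{KL}(p\|\widehat p).$$

Averaging over $z$ and optimizing over $g$ gives $L(\widehat g)\le\Lambda_{\rm Sh}+\eta$. Since $-\log(1-1/n)\le2/n$, the smoothed gate has $L:=L(\widetilde g)\le\Lambda_{\rm Sh}+\eta+2/n$.

The evaluation losses are independent, lie in $[0,\log(nC)]$, and have average expectation $L$. The multiplicative Chernoff bound gives $\widehat L\ge L-\sqrt{2\kappa L}$ with probability at least $1-\delta$. This implies $\sqrt L\le\sqrt{\widehat L}+\sqrt{2\kappa}$. Together with Proposition 3(a), it proves validity.

Bernstein's inequality gives $\widehat L\le L+\sqrt{2\kappa L}+\kappa\le(\sqrt L+\sqrt\kappa)^2$ with probability at least $1-\delta$. Substituting in (17) and using $1+\sqrt2<3$ proves (18). ∎

### D.2 Proof of Proposition 13

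Fix a table $p$. For any gate vector, $c_{yd}=g_y+g_d$ is at most one, and crossed cells satisfy $c_e+c_{e'}\le1$. Hence $-\log c_e-\log c_{e'}\ge\log4$, which gives $\psi(p)\ge(\log4)\min(p_e,p_{e'})$.

For any probability vector $q$, Jensen's inequality gives

$$H(q)\le2\log\sum_e\sqrt{q_e}\le\Big(\sum_e\sqrt{q_e}\Big)^2-1=\sum_{e\ne e'}\sqrt{q_eq_{e'}}.$$

Take the optimal mixture $p=\sum_M\omega_Mp_M$ from Proposition 3(b). Distinct cells of a matching are crossed, so Cauchy–Schwarz yields

$$\psi(p)=\sum_M\omega_MH(p_M)\le\sum_{e,e'\text{ crossed}}\ \sum_M\sqrt{\omega_Mp_M(e)\,\omega_Mp_M(e')}\le\sum_{e,e'\text{ crossed}}\sqrt{p_ep_{e'}}.$$

Apply both bounds to $p_Z$ and take expectations. ∎
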